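# On Learning Unambiguous Equal Matrix Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether equal matrix languages can be learned efficiently from strings alone, with no boundedness condition and no structural information. Unambiguous grammars of order 1 are learnable in polynomial time from membership and equivalence queries. We show that (1) unambiguous grammars of order 3 are not, whatever hypotheses are used, if there are pseudorandom functions with branching programs of polynomial size; (2) with no assumption, polynomially many queries do not suffice when the hypotheses are weighted equal matrix grammars of any fixed order; (3) for every fixed order, the strings of a given length are learnable in polynomial time from a *counting teacher*. The negative results also hold for unambiguous three-tape finite automata.

## 1 Introduction

An equal matrix grammar of order $k$ runs $k$ right-linear derivations in parallel and concatenates the results [18]. Takada [19, 21] gave learning methods for strongly bounded languages of this kind, which are essentially semilinear sets. In [20] he treated general grammars of fixed order, assuming that the learner receives structural information about derivations. We ask whether such information is necessary.

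For order 1 the situation is known. Deterministic automata are learnable from membership and equivalence queries [1]. So are unambiguous automata, with weighted automata as hypotheses [5, 6]. Ambiguous automata are cryptographically hard to learn [3]. The question for higher orders therefore concerns *unambiguous* grammars.

There are reasons to expect a positive answer. Learning methods are known for deterministic two-tape automata [23] and for two-tape automata with multiplicities and one unary tape [12]. Moreover, the linear algebra that decides equivalence for one tape extends to several tapes [10], in polynomial time when their number is fixed [4, 22]. We show that, nevertheless,

- unambiguous grammars of order 3 are not polynomially predictable with membership queries, under a standard cryptographic assumption;
- unconditionally, they cannot be learned with polynomially many membership, equivalence and inclusion queries using weighted grammars of any fixed order;
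- a teacher who answers weighted counting questions makes every fixed order learnable in polynomial time, one string length at a time.

Section 2 contains the definitions, and Section 3 a rank bound for equal matrix grammars. Section 4 states the main combinatorial result: three one-way heads can follow $m^2$ values while remembering only $3m$ of them at a time. Each act of forgetting leaves a place where a change of value goes unnoticed. In Section 5 we cancel the effect of these places by matchings in a hypercube, keeping the grammar unambiguous. The negative results follow in Section 6, and the counting teacher is treated in Section 7. In Section 8 we apply the results to multitape automata.

Several ingredients are borrowed. Repeating an input so that an automaton can read it many times comes from [16], and deriving hardness of learning from pseudorandom functions comes from [9]. Our matchings differ along a path with a hidden end, as in parity arguments [15]. The adversary of Theorem 6.2 follows [11]. Section 3 uses the rank method of [8, 14, 17], and Section 7 is in the spirit of [7], where lower bound methods are turned into learners. To our knowledge, the constructions of Sections 4 and 5 are new.

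## 2 Preliminaries

The terminal alphabet is $\{0,1\}$.

**Definition** An *equal matrix grammar* (EMG) of order $k$ has an initial symbol $S$, nonterminals $(A_1,\dots,A_k)$, and rules of the forms
$$[S\to w_1A_1\cdots w_kA_k],\quad [A_1\to w_1B_1,\dots,A_k\to w_kB_k],\quad [A_1\to w_1,\dots,A_k\to w_k],$$
where the $w_i$ are terminal strings. It is *unambiguous* if no string has two derivations.

By subdividing rules, we assume that each rule of the second form produces at most one symbol and that the other rules produce none. The *size* is the number of nonterminals and rules. Such a grammar is a nondeterministic automaton with $k$ one-way tapes, whose states are the nonterminals. It generates $u_1\cdots u_k$ when the automaton accepts the *components* $(u_1,\dots,u_k)$.

**Definition** A *weighted* EMG has a rational weight on each rule and no cycle of rules that produces nothing. Its value $f(w)$ is the sum, over the derivations of $w$, of the product of the weights used. It *represents* a language if $f$ is the characteristic function of that language.

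An unambiguous EMG without useless nonterminals represents its language when all weights are 1.

Let $L$ be the unknown language. A *membership query* asks whether $w\in L$. An *equivalence query* asks whether a hypothesis represents $L$. An *inclusion query*, as in [19], asks whether $L\subseteq L(G)$ for an EMG $G$. Negative answers to the last two come with a counterexample.

**Definition** A *predictor* receives a bound $s$ on the size of the unknown grammar and a length $\ell$. It may draw labelled examples from an unknown distribution on $\{0,1\}^\ell$ and make membership queries. It then receives a fresh example and must guess its label without further queries. A family is *polynomially predictable with membership queries* if some predictor runs in time polynomial in $s+\ell$ and is right with probability at least $3/4$, for every target and distribution.

A polynomial-time learner from membership and equivalence queries yields such a predictor, provided its hypotheses can be evaluated in polynomial time [2, 3].

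**Assumption P** There is a keyed family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, each computed by a branching program of size polynomial in $\lambda$, which no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Pseudorandom functions in $NC^1$ suffice. They exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [13].

## 3 An Algebraic Property

A *weighting* of a set of positions assigns a pair $y_p=(y_p(0),y_p(1))$ to each position $p$. The entries lie in a field containing the rationals. For a function $f$ on $\{0,1\}^\ell$ and a weighting $y$ of all positions, put
$$f[y]=\sum_{w\in\{0,1\}^\ell} f(w)\prod_{p=1}^{\ell}y_p(w_p).$$

Suppose the positions are divided into $K$ nonempty consecutive *blocks*, half marked $+$ and half marked $-$. Suppose also that $D$ weightings are given for each block. The values $f[y]$ then form a square *block matrix* of order $D^{K/2}$. A row selects weightings for the $+$ blocks, and a column selects them for the $-$ blocks.

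**Lemma 3.1** *For every $k$ there are an even number $K$ and a balanced sequence of $K$ signs with the following property. For every weighted EMG of order $k$ and size $s$, every block matrix with these signs has rank at most $s(\ell+1)^{2k}D^{K/2-1}$.*

*Proof.* For $1\le j\le k$, define
$$\alpha_j=4k+4+2k\sum_{i>j}\alpha_i,\qquad \mu_j=1+2\sum_{i<j}\alpha_i\mu_i .$$
The sign sequence consists of $k$ *regions*, the $j$-th being $(+^{\alpha_j}\,-^{\alpha_j})^{\mu_j}$.

At each moment of a derivation, the positions already produced form a union $X$ of at most $k$ intervals. Let $\delta(X)$ be the sum of the signs of the blocks contained in $X$. We claim that $|\delta|\ge 2k+2$ at some moment.

Some region $j$ lies within one component, so its blocks are completed from left to right. The earlier regions have fewer than $\mu_j$ blocks. Hence one of the $\mu_j$ runs of $+$ blocks in region $j$ is completed while no block of an earlier region is completed. A later region $i$ always contributes at most $k\alpha_i$ to $\delta$ in absolute value. During this run, $\delta$ therefore increases by at least $4k+4$, which proves the claim.

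Classify the derivations by their component boundaries, and by $X$ and the nonterminal at the first moment when $|\delta|\ge2k+2$. There are at most $s(\ell+1)^{2k}$ classes. Each contributes to $f[y]$ a function of $y|_X$ times a function of the rest of $y$.

Fix a class. Let $a^\pm$ count the blocks of each sign inside $X$, and let $b^\pm$ count those disjoint from $X$. The number $p$ of remaining blocks is at most $2k$. Once their weightings are fixed, the contribution is a Kronecker product. Its total rank is thus at most $D^e$, where
$$e=p+\min(a^+,a^-)+\min(b^+,b^-)\le \frac{K+p-|\delta(X)|}{2}\le \frac K2-1.\qquad\square$$

## 4 Reading Plans for Three Tapes

**Definition** A *layout* consists of three *tapes*, which are strings of labelled *cells*, and a collection of segments. An *$a$-pocket* is a pair of cells labelled $a$ on one tape, with no $a$-cell between them. An *$a$-segment* is a list of $R$ disjoint $a$-pockets on one tape. Distinct segments share no cell.

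Each tape has a head, which stands in a gap and moves right by reading cells. A head is *inside* a pocket if it has read the first cell but not the second.

**Definition** A *plan* is a finite acyclic graph with one source. Each node specifies the three head positions. At the source nothing has been read, and at a sink everything has. Every other node, as well as a source that is not a sink, prescribes a *move*, which is a sequence of cells to read.

A move may *open* one segment, immediately before reading its first cell. In that case the node has $R$ outgoing edges, one for each possible *chosen pocket* of the segment. Otherwise it has one outgoing edge. An opened segment stays *open* until its last cell is read. A *play* is a path from the source to a sink.

A play may read a segment without opening it. A label $a$ is *active* when some but not all $a$-cells have been read, except while a head is inside the chosen pocket of an open $a$-segment. A segment $\sigma$ *covers* a segment $\rho$ with the same label if, in some play, $\sigma$ is opened while a head is inside a pocket of $\rho$.

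**Theorem 4.1** *Fix $m\ge1$. For all $R\ge2$ and $T\ge1$ one can construct, in time polynomial in $R$ and $T$, a layout with $m^2$ labels and a plan such that:*

- **(P1)** *While an $a$-segment is open, no other $a$-segment is opened and no $a$-cell is read on another tape.*
- **(P2)** *At most $3m$ labels are active at any moment.*
- **(P3)** *If two plays both open $\sigma$ and $\rho$, they open them in the same order.*
- **(P4)** *The covering relation is acyclic, and no play opens both a segment and a segment that it covers.*
- **(P5)** *The first tape can be cut into $T$ parts, each containing every label.*

The proof is given in the Appendix. The degree of the polynomial depends on $m$, which will do no harm.

## 5 A Family of Unambiguous Grammars

Take the layout and plan of Theorem 4.1 with $R=r^2$, $r\ge2$. Index the pockets of each segment by pairs $(i,\tau)\in\mathbb Z_r^2$, and call $i$ the *row*.

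Let each cell hold $\beta$ bits. Put $N=2^\beta$ and $n=m^2$, and let $\ell$ be $\beta$ times the number of cells. A string $w\in\{0,1\}^\ell$ fills the three tapes in order. It is *consistent* if cells with equal labels have equal contents. The set $\mathit{Cons}$ of consistent strings consists of one string $w(x)$ for each $x\in\{0,1\}^{n\beta}$.

A pocket is *broken* in $w$ if its two cells have different contents. A segment is broken if it has a broken pocket. The *pattern* of a row is the vector in $\{0,1\}^r$ that marks its broken pockets.

**Definition** A play is *legal* for $w$ if the following conditions hold.

- **(L1)** Two $a$-cells that are consecutive in the reading order of the $a$-cells have equal contents, unless they form a pocket of an opened segment.
- **(L2)** A counter $i\in\mathbb Z_r$ starts at 0. Whenever a segment is opened, its chosen pocket and all its broken pockets lie in row $i$. If the chosen pocket is $(i,\tau)$ with $\tau\ne0$, then some other pocket of the segment is broken. The counter then becomes $i+\tau$.

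Neither condition requires comparing the two cells of a chosen pocket. At an unbroken segment the choice $(i,0)$ is forced, and the counter is unchanged. In particular, a consistent string has exactly one legal play.

**Lemma 5.1** *All legal plays for $w$ open the same broken segments $\sigma_1,\dots,\sigma_d$, in the same order. If there is a legal play and $d=0$, then $w$ is consistent. If $d\ge1$, all legal plays make the same choices before $\sigma_d$ is opened.*

*Proof.* Fix a legal play and a broken $a$-segment $\rho$. We claim that $\rho$ is opened if and only if no broken opened segment covers it. One direction is (P4).

For the other, suppose that $\rho$ is not opened, and let $p$ be a broken pocket of $\rho$. Among the $a$-cells read from the first cell of $p$ to the second, two consecutive ones differ. By (L1) they form a pocket of an opened segment $\sigma$, which is therefore broken. Segments share no cell, so this pocket is read strictly between the two cells of $p$ and lies on another tape. By (P1), the first cell of $p$ was read before $\sigma$ was opened. Hence $\sigma$ covers $\rho$.

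Since covering is acyclic, the claim determines the set of broken opened segments from $w$ alone. Their order is fixed by (P3). If the set is empty, (L1) shows that $w$ is consistent.

Otherwise, let $i_l$ be the row containing the broken pockets of $\sigma_l$. For $l<d$, condition (L2) forces the choice $(i_l,\,i_{l+1}-i_l)$ at $\sigma_l$. The choices at unbroken segments are forced as well. $\square$

**Lemma 5.2** *Suppose that $w$ has a legal play and $d\ge1$. Let $e$ be the pattern of the broken row $i_d$ of $\sigma_d$. The legal plays correspond one-to-one, by their choice $(i_d,\tau)$ at $\sigma_d$, to those $\tau$ for which $\tau=0$ or $e$ has a 1 outside coordinate $\tau$.*

*Proof.* By Lemma 5.1 a legal play is determined by $\tau$, and by (L2) the condition on $\tau$ is necessary.

Conversely, take a legal play $P$ and such a $\tau$. Let $P'$ agree with $P$ until $\sigma_d$ is opened, choose $(i_d,\tau)$ there, and afterwards always choose pocket 0 of the row given by the counter.

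Consider the moment just after $\sigma_d$ is opened. For a label $a$, let $U_a$ be the set of unread $a$-cells, excluding those that lie between the ends (inclusive) of the currently open $a$-segment, if there is one. By (P1), both plays read the $a$-cells outside $U_a$ first, and in the same order. Also by (P1), every $a$-segment opened later lies in $U_a$.

The play $P$ opens no broken segment after $\sigma_d$. By (L1), all cells of $U_a$ therefore have the same content, equal to that of the last $a$-cell read before them, if any. So $P'$ satisfies (L1) and opens no broken segment after $\sigma_d$. It then satisfies (L2) too. $\square$

We now choose among the legal plays by matchings in the hypercube $\{0,1\}^r$, with coordinates $0,\dots,r-1$. Let $M_1$ be the perfect matching formed by the edges in direction 0.

Let $v=(v_0,u)$ be a vector of odd weight, called the *secret*. Let $h$ be the weight of $u\in\{0,1\}^{r-1}$, and obtain $u^l$ from $u$ by keeping only its first $l$ ones. The matching $M_0$ consists of

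- the edges $\{(0,z),(1,z)\}$ for $z\notin\{u^0,\dots,u^h\}$;
- the edges $\{(l\bmod 2,\,u^{l-1}),\,(l\bmod2,\,u^l)\}$ for $1\le l\le h$.

It covers every vertex except $0$ and $((h+1)\bmod2,\,u)=v$.

Let $F(w)\in\{0,1\}$ be computed by a deterministic program that reads the first tape from left to right, with at most $W$ states at each position.

**Definition** Along a legal play, a bit $b$ starts at $F(w)$. Suppose a segment is opened with choice $(i,\tau)$, and row $i$ has pattern $e$. Then $b$ becomes 1 if the edge at $e$ in direction $\tau$ belongs to $M_b$, and 0 otherwise. The play is *accepting* if finally $b=1$.

Let $A$ be the set of inconsistent strings that have a legal play, and put
$$I_F=A\cup\{w\in\mathit{Cons}\mid F(w)=1\}.$$
The set $A$ depends on neither $F$ nor $v$.

**Theorem 5.3** *There is an unambiguous EMG $G_{F,v}$ of order 3 and size at most $N^{3m+1}(\beta rTW)^{c}$, where $c$ depends only on $m$, such that*

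1. *$L(G_{F,v})\subseteq I_F$;*
2. *in every string of $I_F-L(G_{F,v})$, some row of some segment has pattern $v$.*

*Membership in $A$ is decidable in time polynomial in the same bound.*

*Proof.* We first count accepting plays. An unbroken segment leaves $b$ unchanged, because the edge at 0 in direction 0 lies in $M_1$ and not in $M_0$. So a consistent string has one accepting play if $F(w)=1$, and none otherwise.

Let $w\in A$. By Lemma 5.1, all legal plays reach $\sigma_d$ with the same bit $b$. Every edge of $M_0$ or $M_1$ at $e$ satisfies the condition of Lemma 5.2, since it has direction 0 or avoids the vertex 0. The accepting plays therefore correspond to the edges of $M_b$ at $e$. As $e\ne0$, there is exactly one, unless $b=0$ and $e=v$, in which case there is none. Strings outside $A\cup\mathit{Cons}$ have no legal play.

It remains to build a three-tape automaton whose accepting runs correspond one-to-one to the accepting plays. Its state holds:

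- the node of the plan, the progress within the current move, the counter and the bit;
- a guess of $F(w)$, and the state of the program that verifies this guess;
- the content of the last cell read, for each active label and for the label being read;
- for each open segment, its name, its chosen pocket, the values of $b$ before and after its opening, and a bounded amount of further information.

The new value of $b$ is guessed when a segment is opened. By (P1), the two cells of any pocket of that segment are consecutive among the cells read with its label. The stored contents thus suffice to check (L1) and to see which unchosen pockets are broken.

Condition (L2) and the guess of $b$ depend only on the unchosen pockets. They can be checked from left to right with bounded further memory. Indeed, membership of an edge in $M_0$ amounts to comparison with a fixed vector, or to testing whether a vector agrees with $u$ up to some point and is zero afterwards.

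All guesses are determined by $w$ and the play, and the component lengths are fixed. Hence the grammar is unambiguous. At most $n$ segments are open at a time, so (P2) gives the size bound.

If $F$ and $b$ are omitted, the automaton accepts the strings that have a legal play. Simulating it and testing consistency decides $A$. $\square$

## 6 Learnability from Membership Queries

A string has at most $\ell$ rows. Hence, for any $t$ strings chosen independently of a uniformly random secret $v$,
$$\Pr\big[L(G_{F,v})\text{ and }I_F\text{ differ on one of them}\big]\le t\,\ell\,2^{1-r}.\tag{1}$$

In both proofs below, $m$ is a constant, $r=\lambda$, and $T$ and $W$ are polynomially bounded in $\lambda$. We take $\beta=\lceil c'\log_2\lambda\rceil$ with a sufficiently large constant $c'$. Then $N$ is polynomial in $\lambda$. For large $\lambda$, the size bound $s$ of Theorem 5.3 satisfies
$$\ell<N,\qquad s+\ell\le N^{3m+2}.\tag{2}$$
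In contrast, there are $N^{m^2}$ consistent strings.

**Theorem 6.1** *Under Assumption P, the unambiguous EMGs of order 3 are not polynomially predictable with membership queries. Hence they are not learnable in polynomial time from membership and equivalence queries with any class of hypotheses that can be evaluated in polynomial time.*

*Proof.* Suppose that a predictor runs in time $(s+\ell)^C$. Choose $m$ with $m^2\ge C(3m+2)+1$, and put $t=N^{C(3m+2)}$. Let $T$ bound the size of the branching programs for $F_\kappa$. For large $\lambda$ we have $n\beta\le\lambda$, and we regard $x\in\{0,1\}^{n\beta}$ as an input of $F_\kappa$ by padding with zeros.

By (P5), a program reading the first tape can perform one step of the branching program in each of the $T$ parts. This gives a function $F$ with $W=2T$ and $F(w(x))=F_\kappa(x)$.

Given an oracle $\phi$, run the predictor for at most $t$ steps, as follows.

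- An example is $w(x)$ for a uniformly random $x$, labelled $\phi(x)$.
- A membership query $w(x)$ is answered by $\phi(x)$.
- Any other query is answered by membership in $A$.

Output 1 if the final prediction agrees with $\phi$. This procedure runs in time polynomial in $\lambda$ and uses no secret.

Suppose $\phi=F_\kappa$. Then the answers are those of $I_F$. By (1), for a random $v$, the simulation coincides with a true run on the target $G_{F,v}$ with probability $1-o(1)$. So the output is 1 with probability at least $3/4-o(1)$.

Suppose $\phi$ is random. The last example has been seen before with probability at most $t/N^{m^2}\le1/N$. So the output is 1 with probability at most $1/2+1/N$. This contradicts Assumption P. $\square$

Weighted hypotheses suffice for order 1. For order 3 they fail, regardless of the computing power of the learner.

**Theorem 6.2** *Fix $k$. No learner, even a randomized and computationally unbounded one, identifies every unambiguous EMG of order 3 with probability at least $1/2$, using polynomially many membership, equivalence and inclusion queries, if its equivalence hypotheses and its output are weighted EMGs of order $k$ and polynomial size. Here the polynomials are in the size of the target and the length of the longest counterexample.*

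*Proof.* Let $(s+\ell)^C$ bound the number of queries and the hypothesis sizes, and put $t=N^{C(3m+2)}$. Take $K$ from Lemma 3.1 and set $T=K$. Consider the constant functions $F=0$ and $F=1$, for which $I_0=A$ and $I_1=A\cup\mathit{Cons}$.

We claim that, for large $m$ and $\lambda$, one of $I_0,I_1$ is not represented on $\{0,1\}^\ell$ by any weighted EMG of order $k$ and size at most $t$. Suppose both are. By Lemma 3.1 and (2), every block matrix of the characteristic function $\chi$ of $\mathit{Cons}$ then has rank at most $2tN^{2k}D^{K/2-1}$.

Use the parts in (P5) as blocks, extending the last one to the end of the string. Each block contains a copy of $x$. In block $j$, give bit $p$ of one such copy the weights $(1,z_j^{2^p})$, for $0\le p<n\beta$. Give all other positions the weights $(1,1)$. Then
$$\chi[y]=\sum_{x=0}^{N^n-1}(z_1\cdots z_K)^x .$$

Let $D=\lfloor N^{2n/K}\rfloor$. In the $i$-th block of either sign, let $z_j$ range over the first $D$ powers of the $i$-th prime. The block matrix is $VV^{\mathsf T}$, where $V$ is a real Vandermonde matrix with $D^{K/2}$ distinct nodes and $N^n\ge D^{K/2}$ columns. It has full rank, so
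$$\lfloor N^{2m^2/K}\rfloor\le 2N^{C(3m+2)+2k}.$$
This is false for large $m$, and the claim follows.

Fix $F$ as in the claim, and answer all queries as if the target were $I_F$. Every equivalence query receives a counterexample of length $\ell$, and we choose one for the output as well. Positive answers to inclusion queries are correct for every $G_{F,v}$, since $L(G_{F,v})\subseteq I_F$. Every other answer is correct for $G_{F,v}$ if its language agrees with $I_F$ on the one string involved.

By (1), for a random $v$, all answers are correct and the output is wrong with probability at least $1-(t+1)\ell2^{1-r}=1-o(1)$. So the learner fails for some $v$, against the teacher who gives these answers as long as they are correct. $\square$

## 7 Learning with a Counting Teacher

Let $f$ be the characteristic function of the unknown language.

**Definition** A *counting teacher*, given a weighting $y$ by nonnegative integers, returns $f[y]$.

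Equivalently, the teacher gives the exact probability of the language under a product distribution with rational parameters. For fixed order, a teacher who knows an unambiguous grammar can answer in polynomial time by dynamic programming.

**Theorem 7.1** *Fix $k$. There is a randomized learner which, given $s$, $\ell$ and a counting teacher for an unambiguous EMG of order $k$ and size at most $s$, runs in time polynomial in $s$ and $\ell$. With probability at least $3/4$, it outputs a polynomial-time procedure that decides the language on all strings of length $\ell$. Its queries are nonadaptive.*

*Proof.* Take $K$ from Lemma 3.1 and put $D=s(\ell+1)^{2k}$. For each interval of positions, choose $D$ weightings with independent random entries from $\{1,\dots,B\}$, where $B$ is fixed below.

A *probe* of length $t$ is obtained by cutting $[1,t]$ into intervals, called *pieces*, and selecting one of the chosen weightings for each. The learner asks for $f[y]$ on all probes of length $\ell$ with fewer than $2K$ pieces. There are polynomially many.

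To decide a string $w$, regard its symbols as unit vectors. For $t=\ell,\dots,0$ we compute the table
$$\Phi_t(y)=f[y\,w_{t+1}\cdots w_\ell]$$
on all probes $y$ of length $t$ with fewer than $2K$ pieces. The table $\Phi_\ell$ is known, and $\Phi_0$ is $f(w)$.

Suppose two of the weightings chosen for the single position $t$ are linearly independent. Then $w_t$ is a linear combination of them. So $\Phi_{t-1}$ follows by linearity, once $\Phi_t$ has been extended to probes with exactly $2K$ pieces.

Let $y$ be such a probe. Join its pieces in pairs to form $K$ blocks. For each block, take its own $D$ weightings together with the restriction of $y$. Append $w_{t+1}\cdots w_\ell$ to the last block. The block matrix has the form
$$H=\begin{pmatrix}H_0&b\\ c&\Phi_t(y)\end{pmatrix}.$$
All entries except the last come from probes with fewer pieces, so they are known. By Lemma 3.1, applied with $D+1$ weightings per block, $H$ is singular.

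For the moment, regard the random entries as indeterminates. The $D+1$ weightings of a block then consist of distinct indeterminates, and permuting them permutes the rows of $H$ transitively. Some row is a combination of the others, so every row is. The same holds for columns.

Thus there are nonzero minors of order $\operatorname{rank}H$ avoiding, respectively, the last row and the last column. If these two minors do not vanish at the chosen numbers, then the last row and column of the numerical matrix are also combinations of the others. In that case $H_0\xi=b$ is solvable, and every solution satisfies $\Phi_t(y)=c\,\xi$.

Over all $w$, $t$ and $y$, we need $2^\ell\cdot\mathrm{poly}(s,\ell)$ nonzero polynomials of polynomial degree not to vanish. By the Schwartz–Zippel lemma, some $B=2^\ell\cdot\mathrm{poly}(s,\ell)$ achieves this with probability at least $3/4$. All table entries are then integers at most $(2B)^\ell$, so the procedure runs in polynomial time. $\square$

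## 8 An Application to Multitape Automata

In $G_{F,v}$ the lengths of the three components depend on neither $F$ nor $v$. The proofs of Section 6 are therefore unchanged if the learner is shown the three tapes separately.

**Corollary 8.1** *Under Assumption P, unambiguous three-tape finite automata over a binary alphabet are not polynomially predictable with membership queries. Unconditionally, they are not learnable with polynomially many membership and equivalence queries using weighted three-tape automata of polynomial size.*

The same statements hold for weighted three-tape automata with value queries, since these include the unambiguous ones. Equivalence of such automata can be tested, and a counterexample found, in randomized polynomial time [22, Theorem 3]. Thus the teacher can be implemented efficiently, although the learner cannot.

## 9 Concluding Remarks

Unambiguity makes equal matrix grammars of order 1 learnable from membership and equivalence queries. We have shown that it does not do so for order 3, or for any higher order, even on finite languages with known component boundaries. Some further restriction or information, as in [19, 20], is needed. Weighted counts are one kind of information that suffices at each fixed length.

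The case of order 2 remains open. Our construction keeps values on one tape while the other two move, and we do not know how to dispense with the third tape.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[4] V. Arvind, A. Chatterjee, and P. Mukhopadhyay. Trading determinism for noncommutativity in Edmonds' problem. In *Proc. FOCS*, 2024.

[5] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.

[6] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM Journal on Computing*, 25:1268–1280, 1996.

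[7] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *Proc. CCC*, 2016.

[8] Z. Dvir, G. Malod, S. Perifel, and A. Yehudayoff. Separating multilinear branching programs and formulas. In *Proc. STOC*, 2012.

[9] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33:792–807, 1986.

[10] T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theoretical Computer Science*, 78:347–355, 1991.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43:840–862, 1996.

[12] G. Melideo and S. Varricchio. Learning unary output two-tape automata from multiplicity and equivalence queries. In *Proc. ALT*, pages 87–102, 1998.

[13] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.

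[14] N. Nisan. Lower bounds for non-commutative computation. In *Proc. STOC*, 1991.

[15] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48:498–532, 1994.

[16] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467, 1990.

[17] R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. *Journal of the ACM*, 56(2), 2009.

[18] R. Siromoney. On equal matrix languages. *Information and Control*, 14:135–151, 1969.

[19] Y. Takada. On learning equal matrix languages. ICOT Technical Report TR-452, 1989.

[20] Y. Takada. Learning equal matrix grammars and multitape automata with structural information. *RIMS Kôkyûroku*, 731, 1990.

[21] Y. Takada. Learning semilinear sets from examples and via queries. *Theoretical Computer Science*, 104:207–233, 1992.

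[22] J. Worrell. Revisiting the equivalence problem for finite multitape automata. In *Proc. ICALP*, 2013. arXiv:1303.6704.

[23] T. Yokomori. Learning two-tape automata from queries and counterexamples. In *Proc. COLT*, pages 228–235, 1993.

## Appendix: Proof of Theorem 4.1

### Regular plans

Consider a tree made of a *centre* and several *legs*, each a path of $m$ edges. The edges are the labels. A vertex at distance $t$ from the centre has *height* $t$, and so does the edge leading from it towards the centre. The centre belongs to every leg.

Each tape will be a closed walk from the centre. A cell is a traversal of an edge of height $t$, written $\langle_t$ when it goes towards the centre and $\rangle_t$ when it goes away. Every gap lies at a vertex, and it is *central* if that vertex is the centre.

We use only pockets that begin with $\langle_t$, and we identify such a pocket with the subword $\langle_t\cdots\rangle_t$. It is *plain* if all its cells lie on one leg. A plain pocket of height $t$ has the form $\pi=\langle_t\,\pi_1\cdots\pi_d\,\rangle_t$, where the $\pi_l$ are plain pockets of height $t-1$. If $t=1$, then $d=0$. Define recursively
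$$\widehat\pi=\big(\langle_t\,\widehat\pi_1\cdots\widehat\pi_d\,\rangle_t\big)^R .$$
Whenever such a word is inserted in a tape, its $R$ outer pockets are declared a segment. The same is done recursively in every copy of each $\widehat\pi_l$.

**Definition** A plan is *regular* if every node has a vertex, called its *site*, subject to the following conditions. If the site is the centre, all three heads are in central gaps. Otherwise two heads, called the *pair*, stand at the site and the third is in a central gap. Only the pair may then move. A move from a site of height $t$ stays on one leg through that site and is of one of four kinds.

- *Descent* ($t\ge1$). One head reads $\langle_t$. The other then opens a segment and reads its first cell $\langle_t$. If these are the last two unread cells with this label, nothing is opened.
- *Ascent* ($t<m$). One head reads the last cell $\rangle_{t+1}$ of an open segment. Another then reads $\rangle_{t+1}$. If no cell with this label has yet been read, two heads simply read $\rangle_{t+1}$.
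- *Sweep* ($t\ge1$). One head crosses a plain pocket of height $t$.
- *Hop* ($t<m$). One head reads adjacent cells $\rangle_{t+1}\langle_{t+1}$, while a segment with this label is open on its tape and remains open.

An edge between the site and the centre was last crossed by an ascent, so it has no open segment. Inspecting the four moves now gives (P1).

Any other edge has an open segment, unless none or all of its cells have been read. Call an open segment *in transit* when its head is not inside the chosen pocket. Every active label either lies on the leg of the current move or has a segment in transit. For (P2) it therefore suffices to have at most $2m$ segments in transit at any moment.

We start with no legs, three empty tapes and a plan with one node. We then perform Steps 1 and 2 alternately, $m$ times each. Each step preserves regularity and raises the maximum number of segments in transit by at most one.

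### Step 1: stopping at central gaps

Let $\Pi$ be a regular plan, and call its cells and gaps *old*. We construct a regular plan $\Pi'$ in which no sweep passes through an old central gap.

Consider each node $\nu$ of $\Pi$ at which a head $g$ sweeps a pocket $\pi$. Insert $\widehat\pi$ in the gap where the other head $h$ of the pair stands at $\nu$. We say that $\nu$ *owns* this word and its segments. Words inserted in the same gap are arranged in a fixed topological order of their owners.

Nothing is inserted in central gaps. A new $a$-cell is inserted only in a gap on the far side of $a$ from the centre, and hence not inside an old $a$-pocket. So old pockets remain pockets.

The plan $\Pi'$ imitates each move of $\Pi$. Before a head leaves an old gap at the current site, it sweeps any inserted pockets that remain there. In an ascent or descent, both heads do this before either reads its old cell.

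For an old hop, the word to be read has become
$$\rangle_{t+1}\ (\langle_{t+1}\cdots\rangle_{t+1})\cdots(\langle_{t+1}\cdots\rangle_{t+1})\ \langle_{t+1}.$$
It is crossed by hops and sweeps from the site of height $t$.

For an old sweep, $h$ first sweeps to the beginning of the word $\widehat\pi$ owned by the node. This word is still ahead of it, because a play visits owners in topological order. Then the following procedure is run.

**Procedure** CROSS($\pi$), where $\pi=\langle_t\pi_1\cdots\pi_d\rangle_t$.

1. Head $g$ sweeps the inserted pockets in front of $\pi$.
2. The heads descend, with $h$ opening the outer segment of $\widehat\pi$.
3. By sweeps and hops, $h$ advances to the beginning of the interior of the chosen pocket.
4. Run CROSS($\pi_1$), …, CROSS($\pi_d$), using the words $\widehat\pi_l$ in that pocket.
5. Head $g$ sweeps the inserted pockets in front of the last cell of $\pi$.
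6. By sweeps and hops, $h$ advances to the gap before the last cell of its segment.
7. The heads ascend.

All these moves are regular, and all sweeps cross inserted material only. The old cells are read in the same order as in $\Pi$. The new open segments are nested, and only the innermost can be in transit. So at most one additional segment is in transit.

### Step 2: adding a leg

We continue to call the central gaps of $\Pi$ *old*. In $\Pi'$, a head leaves such a gap only in a move whose site is the centre.

For each node $\nu$ of $\Pi'$ whose site is the centre, we define a *visiting list* of distinct heads, all standing in old central gaps. For a sink, the list is $1,2,3$.

Otherwise $\nu$ belongs to the imitation of a move of $\Pi$. Take as *idle head* the head outside the pair of that move. If the site of that move is the centre, take any fixed head that it does not use. The list consists of the heads that leave an old central gap in the move of $\nu$, followed by the idle head. The idle head does not move before the next node whose site is the centre.

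Add a new leg. On this leg, let $\omega=\langle_m\cdots\langle_1\,\rangle_1\cdots\rangle_m$, and call the word
$$\rangle_1\cdots\rangle_m\ \ \widehat\omega\ \ \langle_m\cdots\langle_1$$
a *hill*. For each $\nu$ and each head on its list, insert a hill *owned by* $\nu$ in the gap of that head. In each old central gap, arrange these hills in topological order, and add one spare hill before them and $T$ spare hills after them. Between the words $\widehat\omega$ of two consecutive hills stands the plain pocket $\omega$. A head can therefore pass from hill to hill by sweeps at height $m$.

The new leg is *parked* on a tape when $m$ nested segments of one hill are open and the head is inside all their chosen pockets. The head is then in a central gap. Suppose the leg is parked on $g$, and $h$ stands at the beginning of a hill, with a designated hill at or after it.

**Procedure** TRANSFER($g,h$).

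1. For $t=1,\dots,m$: by sweeps and hops, $g$ advances to the gap before the last cell of its open segment of height $t$. Then $g$ and $h$ ascend.
2. Head $h$ sweeps to the word $\widehat\omega$ of the designated hill. If $g$ is to be *cleared*, it sweeps to the end of the word $\widehat\omega$ of the last hill in its old gap.
3. For $t=m,\dots,1$: the heads descend, with $h$ opening the segment in front of it. Then $h$ advances to the beginning of the interior of the chosen pocket.

Afterwards the leg is parked on $h$, and $g$ stands at the end of a hill. If $g$ was cleared, it has read everything inserted in its old gap.

The new plan follows $\Pi'$. At each node $\nu$ whose site is the centre, and before the move of $\nu$, it parks the new leg successively on the tapes of the visiting list. It uses the hills owned by $\nu$, which are still ahead of the heads by the topological order. The first transfer is omitted if the leg is already on the first tape of the list. Each listed tape except the last is cleared when the leg leaves it after its visit. The leg ends on the idle tape, and the move of $\nu$ can then be made unchanged.

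Two transfers are special.

- The first transfer at the source has no parked leg. Any other head takes the role of $g$. It ascends its first spare hill together with $h$, and sweeps the word $\widehat\omega$ of that hill.
- In the last transfer at a sink, both heads sweep to the end of $\widehat\omega$ in their last hills, and descend without opening anything.

These are the exceptional ascents and descents in the definition. The new plan is therefore regular. Again, at most one new segment is in transit at a time.

### Verification

After $m$ rounds there are $m^2$ labels and at most $2m$ segments in transit. This proves (P1) and (P2).

We prove (P3) and (P4) by induction on the steps. In either step, call a segment *new* if it was inserted in that step, and *previous* otherwise. Every play of the new plan projects to a play of the previous plan that opens the same previous segments. A new segment can be opened only while the node owning it is being treated.

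For (P3), two previous segments are handled by induction. Suppose a previous segment $\rho$ and a new segment $\sigma$ are both opened. Then $\rho$ comes first exactly when its first cell has been read at the node owning $\sigma$. Two new segments with different owners come in the topological order of the owners. Two with the same owner come in left-to-right order if they lie on one tape, and in the order of the visiting list otherwise.

For (P4), suppose a head is inside a pocket of a new $a$-segment. Then either a sweep is in progress or an $a$-segment is already open, so no $a$-segment is opened. Hence nothing covers a new segment. Covering between previous segments is unchanged, so the relation stays acyclic.

It remains to consider a new segment $\sigma$ that covers a previous segment $\rho$. This can happen only in Step 1, since the labels of Step 2 are new. The segment $\sigma$ determines its owner and the old pocket whose crossing it accompanies. Thus it determines which old cells have been read when it is opened. In *every* play that opens $\sigma$, a head is therefore inside a pocket of $\rho$ at that moment. If such a play opened $\rho$, then $\rho$ would still be open, contrary to (P1).

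For (P5), the first round puts at least $T$ hills on the first tape. Each contains all labels of the first leg and has a central gap in its interior. Every later round inserts a hill of its own leg in every central gap present at the start of that round. So each of the original hills ends up containing every label.

Finally, in either step a new node is determined by a previous node, the three head positions, the choices in at most $m$ new open segments, and a bounded amount of control information. The inserted words have total length polynomial in $R^m$, $T$ and the previous size. There are $2m$ steps. For fixed $m$, the layout and the plan therefore have polynomial size and can be constructed in polynomial time. $\square$
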